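# Decay beyond the critical rate for the linearized FitzHugh–Nagumo equation with piecewise-constant boundary control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far a boundary control can push the decay of the linearized FitzHugh–Nagumo system past the critical rate $e^{-\delta t}$. For every $L^2$ initial state, we compute the supremum of the constants $c$ for which decay $e^{-\delta t-ct^{1/3}}$ is possible. It is determined by the complex singularities of an explicit profile of the state. For $0<\alpha<1/2$, decay $e^{-\delta t-ct^\alpha}$ is possible for some $c>0$ exactly when this profile is Gevrey of order $(1-\alpha)/(2\alpha)$. Both answers are the same for piecewise-constant controls with a dwell time. For nonzero controls and initial states that are finite sine sums, we find a sharp barrier near $e^{-\delta t-\sqrt t}$ and the optimal density of updates. The impossibility results apply to every triggering rule. The controls that prove their sharpness are open-loop.

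## 1. Introduction

### 1.1. Motivation

An event-triggered controller is judged by how fast it makes the state decay and by how often it updates the input. For the linearized FitzHugh–Nagumo system, the decay is limited by the recovery rate $\delta$. Chowdhury, Dutta and Majumdar [CDM] proved that backstepping feedback gives every exponential rate up to $\delta$, and that the system is not stabilizable at a larger rate. Hernández-Santamaría, Majumdar and de Teresa [HMT] proposed an event-triggered version of this feedback, following [EKK]. Their main theorem states the rate $\delta-\epsilon$. For related abstract results, see [BE] on event triggering and [Wa] on polynomial decay under sampling.

The obstruction in [CDM] comes from eigenvalues that accumulate at $-\delta$. Finite accumulation points also prevent spectral controllability of other equations [Mi, RR], and heat equations with memory carry singularities that do not move [WZZ]. These facts do not say how fast a given state can be made to decay, or how many updates that takes. We address both questions at the scales $e^{-\delta t-ct^\alpha}$. We know of no earlier sharp result at these scales for this system.

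### 1.2. Setting of the problem

Let $a\in\mathbb R$ and $\rho,\gamma,\delta>0$. We consider

$$
\begin{cases}
\partial_tv=\partial_x^2v-av-\rho w&\text{in }(0,\infty)\times(0,1),\\
\partial_tw=\gamma v-\delta w&\text{in }(0,\infty)\times(0,1),\\
v(t,0)=0,\quad v(t,1)=q(t)&\text{in }(0,\infty),\\
(v,w)(0)=(v_0,w_0)\in L^2(0,1)^2,
\end{cases}\tag{1.1}
$$

with real data and a real control $q\in L^2_{\rm loc}([0,\infty))$. Set $V(t)=\|v(t)\|+\|w(t)\|$, with $L^2$ norms.

**Definition 1.1.** Let $\Omega:[0,\infty)\to[0,\infty)$. The control $q$ *achieves the excess* $\Omega$ if
$$V(t)=O\big(e^{-\delta t-\Omega(t)}\big)\qquad(t\to\infty).$$
It is a *step control* if it is piecewise constant and the number $N_q(T)$ of its jumps in $(0,T]$ is finite for every $T$. It has a *dwell time* if the distances between its jumps have a positive lower bound.

A triggering rule without Zeno behavior produces a step control, so the bounds below apply to all such rules.

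To each initial state we attach an odd function $f$ on $(-1,1)$, called its *profile*; see (2.4). It equals $w_0$ when $v_0=0$. We prove the following.

- **Exact constant (Theorem 4.6).** The supremum of the $c$ for which $ct^{1/3}$ can be achieved is
$$3\Big(\frac{\rho\gamma R^2}{4}\Big)^{1/3}.$$
Here $R$ is the radius of the largest neighborhood of $[-1,1]$ on which $f$ is holomorphic, measured in the non-Euclidean norm (2.6).
- **Regularity and decay (Theorem 4.5).** For $0<\alpha<1/2$, some excess $ct^\alpha$ with $c>0$ can be achieved if and only if $f$ is Gevrey of order $(1-\alpha)/(2\alpha)$.
- **The barrier (Theorem 4.2).** Let the initial state be a finite sine sum, and let $\Omega$ be continuous, nondecreasing and convex in $\log t$. A nonzero control achieves $\Omega$ if and only if $\int_1^\infty\Omega(t)t^{-3/2}dt<\infty$.
- **Number of events (Theorem 4.3).** For the same states and $0<\alpha<1/2$, the infimum of $\limsup N_q(T)/T^\alpha$ over nonzero step controls achieving $ct^\alpha$ is $\frac c\pi\tan\pi\alpha$.

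In each positive statement, the control can be taken to be a step control with a dwell time. It is computed from the exact initial state. We make no claim about robust feedback realizations or about the nonlinear equation.

Several tools are borrowed. The integral condition is the classical one from the moment problem and weighted approximation [Ko]. The masses $1/E'(t_j)$ of Section 3 go back to Hamburger [Ha], and the threshold $\pi\cot\pi\alpha$ for the nodes $j^{1/\alpha}$ is known in that theory [BS]. The averaging in Theorem 4.3 comes from proofs of the $\cos\pi\rho$ theorem. Power series in $x$ and Cauchy's formula were used for the reachable states of the heat equation in [MRR, DE].

### 1.3. Outline of the paper

Section 2 separates the modes and defines the profile. Section 3 constructs step controls from their moments. Section 4 proves the four results above, and Section 5 applies them to examples, including the numerical test of [HMT].

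## 2. Brief description of the modal structure

Throughout, we write
$$\kappa=\rho\gamma,\qquad b=a-\delta,\qquad X=(X^1,X^2)=e^{\delta t}(v,w),\qquad p=e^{\delta t}q.$$
Functions on $(0,1)$ are identified with their odd extensions. The coefficient of $u$ on $\phi_n=\sqrt2\sin n\pi x$ is denoted by $u_n$. With $\beta_n=\sqrt2(-1)^{n+1}n\pi$, system (1.1) reads

$$\dot X_n=A(n\pi)X_n+\beta_np\binom10,\qquad A(\xi)=\begin{pmatrix}-\xi^2-b&-\rho\\ \gamma&0\end{pmatrix}.\tag{2.1}$$

We take (2.1) as the definition of the solution and compute $V(t)\in[0,\infty]$ by Parseval's identity.

A number $-\sigma$ is an eigenvalue of $A(\xi)$ exactly when $\omega(\sigma)=\xi^2$, where
$$\omega(\sigma)=Q(\sigma)/\sigma,\qquad Q(\sigma)=\sigma^2-b\sigma+\kappa .$$
For large complex $\xi$, the two roots are holomorphic functions of $\xi^2$:
$$\sigma(\xi)=\kappa\xi^{-2}+O(|\xi|^{-4}),\qquad \mu(\xi)=\kappa/\sigma(\xi)=\xi^2+O(1).$$
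Put $\sigma_n=\sigma(n\pi)$ and $\mu_n=\mu(n\pi)$. Fix $n_0$ so large that $0<\sigma_n\le\sigma_{n_0}<\mu_{n_0}\le\mu_n$ for $n\ge n_0$, and that $Q$ has no zero in $|\sigma|\le2\sigma_{n_0}$. For $n\ge n_0$, the change of variables

$$y_n=X_n^2+\frac{\gamma}{\mu_n}X_n^1,\qquad \tilde y_n=X_n^1+\frac{\rho}{\mu_n}X_n^2\tag{2.2}$$

and its inverse are bounded uniformly in $n$. It gives

$$\dot y_n=-\sigma_ny_n+g_np,\qquad \dot{\tilde y}_n=-\mu_n\tilde y_n+\beta_np,\qquad g_n=\frac{\sigma_n\beta_n}{\rho}=\frac{Q(\sigma_n)}{\rho}\,\iota_n,\tag{2.3}$$

where $\iota(x)=x$. Both $|g_n|$ and $|\beta_n|/\mu_n$ are of exact order $1/n$. Hence $X\in L^2_{\rm loc}([0,\infty);L^2(0,1)^2)$, and $X$ is continuous in time when $q$ is locally bounded.

The *profile* of the initial state is

$$f=w_0+\gamma\sum_{n\ge n_0}\mu_n^{-1}(v_0)_n\phi_n .\tag{2.4}$$

Thus $y_n(0)=f_n$. Another choice of $n_0$ changes $f$ only by a finite sine sum.

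The modes $n<n_0$ form a controllable finite-dimensional system, because each block is controllable and different blocks have disjoint spectra. Let $\dot U=\mathsf AU+\mathsf Bp$, with $U\in\mathbb R^\ell$ and possibly $\ell=0$, be its part corresponding to eigenvalues of nonnegative real part. These eigenvalues are nonzero, and those on the imaginary axis are simple. Therefore $\Psi(t)=e^{-t\mathsf A}\mathsf B$ is bounded on $[0,\infty)$. Its components are linearly independent exponential polynomials with nonzero exponents. We shall impose

$$U(0)+\int_0^\infty\Psi(t)p(t)\,dt=0.\tag{2.5}$$

We next introduce two classes of profiles. For $s>0$, let $\mathcal G^s$ be the set of odd $u\in C^\infty([-1,1])$ such that $\|u^{(k)}\|_\infty\le C^{k+1}(k!)^s$ for some $C$ and all $k$.

For $h\in\mathbb C$, let $3\psi\in[0,\pi/2]$ be the angle between $h$ and the imaginary axis, and set

$$\|h\|_*=|h|\cos^{3/2}(2\psi)=\max_{0\le\theta\le\pi/6}\big(|\operatorname{Im}h|\cos\theta+|\operatorname{Re}h|\sin\theta\big)\sqrt{\cos2\theta}.\tag{2.6}$$

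The second equality holds because $\cos(\theta-3\psi)\sqrt{\cos2\theta}$ is log-concave and stationary at $\theta=\psi$. It shows that $\|\cdot\|_*$ is a norm on $\mathbb R^2$. We have $\|i\|_*=1$ and $\|1\|_*=2^{-3/2}$. Put
$$\Lambda_R=\{h:\|h\|_*<R\},\qquad D_R=[-1,1]+\Lambda_R .$$
The convex domain $D_R$ is a rectangle of half-height $R$ with two pointed caps, whose tips are $\pm(1+2\sqrt2R)$. Let $\mathcal O_R$ be the set of odd holomorphic functions on $D_R$.

**Lemma 2.1.** *Let $\mathcal F$ be $\mathcal G^s$ or $\mathcal O_R$. Let $u\in\mathcal F$, and let $\mathfrak m$ be holomorphic near $0$. If $u^*\in L^2(0,1)$ satisfies $u^*_n=\mathfrak m(\sigma_n)u_n$ for all large $n$, then $u^*\in\mathcal F$.*

*Proof.* Choose $\lambda_0\notin\{n^2\pi^2\}$ so large that $M(\lambda)=\mathfrak m(\sigma(\sqrt\lambda))$ is holomorphic on $|\lambda|\ge\lambda_0$, including at infinity. For $n^2\pi^2>\lambda_0$,
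$$M(n^2\pi^2)=M(\infty)+\frac1{2\pi i}\oint_{|\lambda|=\lambda_0}\frac{M(\lambda)}{n^2\pi^2-\lambda}\,d\lambda .$$
So $u^*$ differs by a finite sine sum from $M(\infty)u+\frac1{2\pi i}\oint M(\lambda)u^\lambda d\lambda$, where $u^\lambda$ solves $-(u^\lambda)''-\lambda u^\lambda=u$ and vanishes at $0$ and $1$. Explicitly,
$$u^\lambda(x)=-\int_0^x\frac{\sin\sqrt\lambda(x-r)}{\sqrt\lambda}u(r)\,dr+\frac{\sin\sqrt\lambda x}{\sin\sqrt\lambda}\int_0^1\frac{\sin\sqrt\lambda(1-r)}{\sqrt\lambda}u(r)\,dr .$$
This function is odd. If $u\in\mathcal O_R$, it is holomorphic on $D_R$ and continuous in $(\lambda,x)$. If $u\in\mathcal G^s$, repeated differentiation of its equation gives $\mathcal G^s$ bounds that are uniform on the circle. In both cases the contour integral belongs to $\mathcal F$. ∎

## 3. Construction of piecewise-constant controls

### 3.1. A decay criterion

We call $\Omega\in C([0,\infty))\cap C^1((0,\infty))$ *regular* if $\Omega(0)=0$, $\Omega'$ decreases strictly from $\infty$ to $0$, and $t\Omega'(t)$ increases to $\infty$. The functions $ct^\alpha$, with $c>0$ and $0<\alpha<1$, are regular. For a regular $\Omega$, put
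$$\mathcal P_\Omega=\{p:e^\Omega p\in L^1\cap L^\infty\},\qquad M_k(p)=\frac1{k!}\int_0^\infty t^kp(t)\,dt .$$
For $\sigma>0$, define $T_\sigma$ by $\Omega'(T_\sigma)=\sigma$, and set $K(\sigma)=\lceil\sigma T_\sigma\rceil$.

**Lemma 3.1.** *Let $\Omega$ be regular and $p\in\mathcal P_\Omega$. For all $\sigma>0$ and $t\ge0$,*
$$\Big|\int_0^te^{-\sigma(t-r)}p(r)\,dr-e^{-\sigma t}\sum_{i<K(\sigma)}M_i(p)\sigma^i\Big|\le2e^{-\Omega(t)}\|e^\Omega p\|_{L^1}.$$

*Proof.* Write $T=T_\sigma$, $k=\sigma T$, $K=\lceil k\rceil$ and $\varphi(r)=\sigma r-\Omega(r)$. The function $\varphi$ is convex and has its minimum at $T$.

We have $(r/T)^i\le(r/T)^k$ when $r\le T$ and $i\ge K$, and also when $r\ge T$ and $i<K$. Convexity of $\Omega$ in $\log r$ gives $(r/T)^k\le e^{\Omega(r)-\Omega(T)}$. Therefore
$$\Big|\mathbf 1_{r\le T}\,e^{\sigma r}-\sum_{i<K}\frac{(\sigma r)^i}{i!}\Big|\le(r/T)^ke^k\le e^{\varphi(T)+\Omega(r)}\le e^{\varphi(t)+\Omega(r)} .$$
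For $r$ between $t$ and $T$, we also have $e^{\sigma r}=e^{\varphi(r)+\Omega(r)}\le e^{\varphi(t)+\Omega(r)}$. We may thus replace $\mathbf 1_{r\le T}$ by $\mathbf 1_{r\le t}$ at the cost of a factor $2$. Multiply by $e^{-\sigma t}|p(r)|$ and integrate. ∎

**Proposition 3.2.** *Let $\Omega$ be regular, and let $p\in\mathcal P_\Omega$ satisfy (2.5). If $\sum_{n\ge n_0}|y_n(t)|^2=O(e^{-2\Omega(t)})$, then $q$ achieves $\Omega$. This hypothesis holds if, for all large $n$,*

$$\Big|\frac{f_n}{g_n}+\sum_{k<K(\sigma_n)}M_k(p)\sigma_n^k\Big|\le Ce^{-\Omega(T_{\sigma_n})}.\tag{3.1}$$

*Proof.* By (2.5), $U(t)=-\int_t^\infty\Psi(r-t)p(r)\,dr=O(e^{-\Omega(t)})$.

For every $\epsilon>0$ and $r\le t$, concavity gives
$$\Omega(t)-\Omega(r)\le\Omega(t-r)\le\epsilon(t-r)+C_\epsilon .$$
By Duhamel's formula, the stable low modes are then $O(e^{-\Omega(t)})$, and
$$|\tilde y_n(t)|\le C\big(|\tilde y_n(0)|+|\beta_n|/\mu_n\big)e^{-\Omega(t)}.$$
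These bounds are square-summable, which proves the first assertion.

After enlarging $C$, (3.1) holds for all $n\ge n_0$. Lemma 3.1 and the inequality $\Omega(t)\le\Omega(T_\sigma)+\sigma t$ give $|y_n(t)|\le C|g_n|e^{-\Omega(t)}$. This proves the second assertion. ∎

### 3.2. Choice of the event times

Let $0<t_1<t_2<\cdots$ satisfy $\inf_j(t_{j+1}-t_j)>0$ and $\inf_jt_j/j^2>0$. Put
$$E(z)=\prod_{j\ge1}(1-z/t_j),\qquad E_j(z)=\frac{E(z)}{z-t_j}.$$
Then

$$|E_j(z)|\le t_1^{-1}E(-|z|)\le Ce^{C\sqrt{|z|}}.\tag{3.2}$$

Let $\mathcal N_\Omega$ be the set of functionals $\nu(h)=\sum_j\nu_jh(t_j)$ with real coefficients and $\sum_j|\nu_j|e^{\Omega(t_j)}<\infty$.

**Lemma 3.3.** *Let $\Omega$ be regular and $\nu,\nu^0\in\mathcal N_\Omega$. Suppose that $\nu^0$ is nonzero and annihilates all polynomials. For every initial state, there is a step control, with jumps only at the $t_j$ and at $\ell+1$ other times, such that $p\in\mathcal P_\Omega$, (2.5) holds, and*

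$$\int_0^\infty p\,(P'+\delta P)\,dt=-\nu(P)\quad\text{for all polynomials }P.\tag{3.3}$$

*If $\nu=\nu^0$ and the initial state is a finite sine sum, this control is nonzero and achieves $\Omega$.*

*Proof.* Let $\tilde\Psi(t)=\int_0^te^{-\delta(t-r)}\Psi(r)\,dr$. Any nontrivial linear combination $h$ of $e^{-\delta t}$ and the components of $\tilde\Psi$ is bounded on $[0,\infty)$ and is an entire function of order $1$. Indeed, if its order were smaller, then $h'+\delta h$, an exponential polynomial with nonzero exponents, would vanish. The independence of the components of $\Psi$ would then make the combination trivial.

For $\theta\in(0,t_1)$, set
$$\lambda_\theta(h)=\sum_j\nu_j^0\,\frac{h(t_j)-h(\theta)}{t_j-\theta}.$$
This functional annihilates polynomials. We claim that the vectors $\lambda_\theta(e^{-\delta\cdot},\tilde\Psi)$ span $\mathbb R^{\ell+1}$. Otherwise, some nontrivial $h$ as above satisfies $\lambda_\theta(h)=0$ for all $\theta$. Analytic continuation gives
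$$h(z)\sum_j\nu^0_jE_j(z)=\sum_j\nu_j^0h(t_j)E_j(z).$$
By (3.2), both sums have order at most $1/2$. The first is not identically zero, since its value at $t_j$ is $\nu^0_jE'(t_j)$. By Hadamard's factorization, $h$ has order at most $1/2$, a contradiction.

We can therefore find $\nu^*=\nu+\sum_{i=0}^{\ell}c_i\lambda_{\theta_i}$ with $\nu^*(e^{-\delta\cdot})=0$ and $\nu^*(\tilde\Psi)=U(0)$. Write $\nu^*(h)=\sum_j\nu^*_jh(t_j^*)$, and define
$$q(t)=\sum_{t_j^*\le t}\nu_j^*e^{-\delta t_j^*},\qquad\text{so that}\qquad p(t)=-\sum_{t^*_j>t}\nu^*_je^{-\delta(t^*_j-t)} .$$
The second formula shows that $p\in\mathcal P_\Omega$. Integrating it term by term gives $\int_0^\infty p(h'+\delta h)\,dt=-\nu^*(h)$ whenever $h$ and $h'$ have polynomial growth. This yields (2.5) and (3.3).

Suppose now that $\nu=\nu^0$. The map $P\mapsto P'+\delta P$ is a bijection on polynomials, so all moments of $p$ vanish. For a finite sine sum, $f_n=0$ for large $n$, and Proposition 3.2 applies. Finally, the coefficient of $\nu^*$ at $t_j$ is $\nu_j^0(1+o(1))$. Infinitely many $\nu_j^0$ are nonzero, because $\nu^0$ annihilates polynomials. Hence $q\not\equiv0$. ∎

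For $0<\alpha<1$ and $|\vartheta|\le\pi$, we shall use the formula

$$H_\alpha(\vartheta):=\alpha\int_0^\infty\log|1-re^{i\vartheta}|\,\frac{dr}{r^{1+\alpha}}=\frac{\pi\cos(\alpha(\pi-|\vartheta|))}{\sin\pi\alpha}.\tag{3.4}$$

It follows by taking real parts in $\alpha\int_0^\infty\log(1+zr)r^{-1-\alpha}dr=\pi z^\alpha/\sin\pi\alpha$. For $\alpha<1/2$, the function $H_\alpha$ is positive, with minimum $H_\alpha(0)=\pi\cot\pi\alpha$. The next lemma is classical; compare [Le, Chapters I–II].

**Lemma 3.4.** *Let $0<\alpha<1/2$, $d>0$, $t_j=(j/d)^{1/\alpha}$ and $c_d=\pi d\cot\pi\alpha$.*

1. *For $0<|\vartheta|\le\pi$, $\log|E(re^{i\vartheta})|\sim dH_\alpha(\vartheta)r^\alpha$. Moreover, $\log|E'(t_j)|\sim c_dt_j^\alpha$.*
2. *For every polynomial $P$,*
$$\sum_j\frac{P(t_j)}{E'(t_j)}=0,\qquad P(z)=\sum_j\frac{P(t_j)}{E'(t_j)}E_j(z).$$
3. *For every $\epsilon>0$, $|E_j^{(i)}(t)|\le C_\epsilon e^{(c_d+\epsilon)t^\alpha}$ for all $j$, all $t\ge0$ and $i=0,1,2$.*

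*In particular, $\nu^0_j=1/E'(t_j)$ is admissible in Lemma 3.3 for $\Omega=ct^\alpha$ whenever $0<c<c_d$.*

*Proof.* With $u=dr^\alpha$, we have
$$\log|E(re^{i\vartheta})|=\sum_j\varphi_\vartheta(j/u),\qquad \varphi_\vartheta(x)=\log|1-x^{-1/\alpha}e^{i\vartheta}|.$$
The function $\varphi_\vartheta$ is integrable and has at most two intervals of monotonicity. Its integral is $H_\alpha(\vartheta)$. It is singular only at $0$ and, when $\vartheta=0$, at $1$. Hence the Riemann sums $u^{-1}\sum_j\varphi_\vartheta(j/u)$ converge to $H_\alpha(\vartheta)$ for $\vartheta\ne0$. For $\vartheta=0$, they converge along half-integers $u$, and along integers if the term $j=u$ is omitted. This proves (1).

On circles $|z|=r$ for which $u$ is a half-integer, $|E(z)|\ge|E(r)|$ grows faster than every power of $r$. The residue theorem, applied to $P(\zeta)/E(\zeta)$ and to $P(\zeta)/((\zeta-z)E(\zeta))$, gives (2).

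Since $|E(re^{i\vartheta})|$ increases with $|\vartheta|$, (1) gives $|E(z)|\le C_\epsilon e^{(c_d+\epsilon)|z|^\alpha}$ within distance $3$ of $[0,\infty)$. By the maximum principle, $\sup_{|z-t|\le1}|E_j|\le\sup_{|z-t|\le3}|E|$. Cauchy's estimates give (3). ∎

### 3.3. From arbitrary controls to step controls

**Theorem 3.5.** *Let $0<\alpha<1/2$ and $0<c'<c$. Suppose that some control achieves $ct^\alpha$ from a given initial state. Then a step control $q$ with a dwell time achieves $c't^\alpha$ from that state, and*
$$N_q(T)\le\frac c\pi\tan(\pi\alpha)\,T^\alpha+\ell+1 .$$

*Proof.* Let $p^0$ and $y^0_n$ correspond to the given control. The function $\eta=y^0_{n_0}/g_{n_0}$ is $O(e^{-ct^\alpha})$, and $p^0=\dot\eta+\sigma_{n_0}\eta$. So the improper integral $S(t)=\int_t^\infty p^0$ exists and is $O((1+t)e^{-ct^\alpha})$.

Choose $c''$ and $d$ with $c'<c''<c_d<c$, and use the times of Lemma 3.4. Define
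$$\mathcal L(h)=-\int_0^\infty p^0(h'+\delta h)\,dt=-S(0)(h'+\delta h)(0)-\int_0^\infty S\,(h''+\delta h')\,dt .$$
By Lemma 3.4(3), $\sup_j|\mathcal L(E_j)|<\infty$. Hence $\nu_j=\mathcal L(E_j)/E'(t_j)$ defines an element of $\mathcal N_{c''t^\alpha}$. By Lemma 3.4(2) and dominated convergence, $\nu(P)=\mathcal L(P)$ for every polynomial $P$.

Lemma 3.3 now gives a step control with the stated number of jumps, such that $p\in\mathcal P_{c''t^\alpha}$ satisfies (2.5) and has the same moments as $p^0$. Consequently $W(t)=\int_0^t(p-p^0)$ is $O(e^{-c''t^\alpha})$, and all its moments vanish. Lemma 3.1 gives, uniformly in $n$,
$$\frac{y_n(t)-y_n^0(t)}{g_n}=W(t)-\sigma_n\int_0^te^{-\sigma_n(t-r)}W(r)\,dr=O(e^{-c't^\alpha}).$$
Proposition 3.2 completes the proof. ∎

## 4. Stabilizability beyond the critical rate

### 4.1. The square-root barrier

A *weight* is a continuous nondecreasing function $\Omega:[0,\infty)\to[0,\infty)$ such that $u\mapsto\Omega(e^u)$ is convex. Convexity for large $u$ is enough, since we may replace $\Omega(t)$ by $\Omega(\max(t,t_*))$.

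**Lemma 4.1.** *Let $\Omega$ be a weight with $\Omega(t)/\log t\to\infty$. Suppose that $q$ achieves $\Omega$ from a finite sine sum. Choose $n_1\ge n_0$ such that $f_n=0$ for $n\ge n_1$, and put $\eta=y_{n_1}/g_{n_1}$. Then*
$$F(z)=\int_0^\infty\frac{\eta(t)}{z-t}\,dt\qquad\text{satisfies}\qquad|F(z)|\le\frac{C(1+|z|)^3e^{-\Omega(|z|)}}{\operatorname{dist}(z,[0,\infty))}.$$

*Proof.* For $n\ge n_1$, the function $\eta_n=y_n/g_n$ satisfies $\dot\eta_n+\sigma_n\eta_n=p$ and $\eta_n(0)=0$. We have $|\eta_n(t)|\le Cne^{-\Omega(t)}$ for all $t$. For large $t$ this is the hypothesis, and for bounded $t$ it follows from $|\eta_n(t)|\le\int_0^t|p|$.

Thus $M_k(\eta_n)=O(n)$ for each $k$. The moments of $p$ exist as improper integrals, and, with $M_{-1}=0$,
$$M_k(p)=\sigma_nM_k(\eta_n)-M_{k-1}(\eta_n).$$
Suppose that $M_{k-1}(\eta_n)=0$ for all $n\ge n_1$. Then $M_k(p)=O(1/n)$, so $M_k(p)=0$, and hence $M_k(\eta_n)=0$ for all $n\ge n_1$. By induction, all moments of $\eta$ vanish. It follows that
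$$F(z)=\int_0^\infty\Big(\frac tz\Big)^K\frac{\eta(t)}{z-t}\,dt\qquad\text{for every integer }K\ge0 .$$

Let $k$ be the right derivative of $\Omega(e^u)$ at $u=\log|z|$. For large $|z|$ we have $k\ge2$, and we take $K=\lfloor k\rfloor-2$. With $t_+=\max(1,t)$, convexity gives $e^{-\Omega(t_+)}\le e^{-\Omega(|z|)}(|z|/t_+)^k$. Therefore
$$(t/|z|)^K|\eta(t)|\le Ce^{-\Omega(|z|)}|z|^3t_+^{-2}.$$
This proves the estimate for large $|z|$. For bounded $|z|$, it follows from $\eta\in L^1$. ∎

**Theorem 4.2.** *Let $\Omega$ be a weight and $I=\int_1^\infty\Omega(t)t^{-3/2}dt$.*

1. *If $I=\infty$, at most one control achieves $\Omega$ from any given initial state. From a finite sine sum, no nonzero control does so.*
2. *If $I<\infty$, then from every finite sine sum some nonzero step control with a dwell time achieves $\Omega$.*

*Proof.* (1) By linearity, the first assertion follows from the second, applied to the zero state.

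Since $I=\infty$, the slopes of $\Omega(e^u)$ are unbounded, so Lemma 4.1 applies. For $\operatorname{Re}u\ge0$ and $t\ge0$,
$$|(1+u)^2+t|=|1+u+i\sqrt t|\,|1+u-i\sqrt t|\ge1 .$$
Thus $(1+u)^{-6}F(-(1+u)^2)$ is bounded and holomorphic in the right half-plane. Its modulus at $u=iy$ is at most $Ce^{-\Omega(1+y^2)}$, and $\int\Omega(1+y^2)(1+y^2)^{-1}dy=\infty$. A nonzero bounded holomorphic function in a half-plane has a convergent logarithmic integral [Ko, Chapter III]. Hence $F=0$. Stieltjes inversion gives $\eta=0$, and so $p=0$.

(2) By Fubini's theorem, $\int_1^\infty r^{-1/2}d\Omega(r)<\infty$. Set
$$\Omega_1(t)=t^{1/4}+2\int_1^\infty\log(1+t/r)\,d\Omega(r).$$
This function is regular and satisfies $\Omega_1\ge\Omega-\Omega(1)$. By (3.4) with $\alpha=1/2$, $\int_1^\infty\Omega_1(t)t^{-3/2}dt<\infty$.

We use the classical Paley–Wiener construction [Ko, Chapter IV]. Define $u_k>0$ by $2\Omega_1(u_k^2)=k$. Then $\sum1/u_k<\infty$, and we choose $k_0$ with $\sum_{k\ge k_0}e/u_k\le1$. The product
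$$\Phi(u)=\prod_{k\ge k_0}\frac{\sin(eu/u_k)}{eu/u_k}$$
is the Fourier transform of an even probability measure on $[-1,1]$. Each factor with $u_k\le|u|$ has modulus at most $1/e$, so $|\Phi(u)|\le Ce^{-2\Omega_1(u^2)}$. The measure therefore has a smooth density.

The $2\pi$-periodization of this density is nonconstant and vanishes near $\pi$. Differentiating its Fourier series at $\pi$ gives
$$\sum_{j\ge1}(-1)^jj^{2k+2}\Phi(j)=0\qquad(k\ge0).$$
Apply Lemma 3.3 with the weight $\Omega_1$, the times $t_j=j^2$, and $\nu_j=\nu_j^0=(-1)^jj^2\Phi(j)$. ∎

### 4.2. Minimal number of events

**Theorem 4.3.** *Let the initial state be a finite sine sum, and let $0<\alpha<1/2$ and $c>0$. Then*
$$\inf_q\ \limsup_{T\to\infty}\frac{N_q(T)}{T^\alpha}=\frac c\pi\tan\pi\alpha,$$
*where $q$ ranges over the nonzero step controls that achieve $ct^\alpha$. The infimum is the same if a dwell time is required.*

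*Proof.* If $d>\frac c\pi\tan\pi\alpha$, Lemmas 3.3 and 3.4, with $\nu=\nu^0$, give such a control with a dwell time and $N_q(T)\le dT^\alpha+\ell+1$.

Conversely, let $q$ be such a control, with $N_q(T)\le dT^\alpha$ for large $T$. Take $\eta$ and $F$ from Lemma 4.1, and extend $\eta$ and $q$ by zero to $t<0$. In the sense of distributions,
$$(\partial_t-\delta)(\partial_t+\sigma_{n_1})\eta=e^{\delta t}q' .$$
The right side is a nonzero, locally finite sum of point masses. Its Cauchy transform is
$$G=(\partial_z-\delta)(\partial_z+\sigma_{n_1})F .$$
Splitting the kernel $1/(z-t)$ with a smooth cutoff in $t$ shows that $G$ extends meromorphically to $\mathbb C$. Its poles are simple and lie exactly at the jumps of $q$, possibly including $0$. In particular, $G\ne0$. Lemma 4.1 and Cauchy's estimates give

$$|G(z)|\le C(1+|z|)^3e^{-c|z|^\alpha}\big(1+\operatorname{dist}(z,[0,\infty))^{-3}\big).\tag{4.1}$$

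Let $t_j$ now denote the positive jump times, and let $E(z)=\prod_j(1-z/t_j)$. The bound on $N_q$ gives $\log|E(z)|\le C|z|^\alpha$. So the nonzero entire function $J=zEG$ satisfies
$$\log|J(z)|\le C(1+|z|^\alpha)+3\log^+(1/|\operatorname{Im}z|).$$
The sub-mean inequality on unit discs removes the last term. Thus $J$ has order at most $\alpha$, and
$$J(z)=c_0z^mJ_1(z),\qquad J_1(z)=\prod_i(1-z/\zeta_i),$$
where $\sum_i|\zeta_i|^{-\alpha'}<\infty$ for all $\alpha'>\alpha$.

Fix $\vartheta\in(0,\pi)$ and put $L(r)=\log|(E/J_1)(re^{i\vartheta})|$. By (4.1), $L(r)\ge cr^\alpha-C\log(2r)$ for $r\ge1$. Also, $L(r)\ge-Cr$ for $r\le1$. Hence, as $\alpha'\downarrow\alpha$,
$$\int_0^\infty\frac{L(r)}{r^{1+\alpha'}}\,dr\ge\frac c{\alpha'-\alpha}-O(1).$$

We may also integrate the factors of the two products separately, because $\log|1-r|\le\log|1-re^{i\theta}|\le\log(1+r)$ for all $\theta$. For $\alpha'<1/2$, (3.4) shows that each factor of $J_1$ contributes a negative amount. Therefore
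$$\int_0^\infty\frac{L(r)}{r^{1+\alpha'}}\,dr\le\frac{H_{\alpha'}(\vartheta)}{\alpha'}\sum_jt_j^{-\alpha'}=H_{\alpha'}(\vartheta)\int_0^\infty\frac{N_q(t)}{t^{1+\alpha'}}\,dt\le\frac{dH_{\alpha'}(\vartheta)}{\alpha'-\alpha}+O(1).$$
It follows that $c\le dH_\alpha(\vartheta)$. Letting $\vartheta\to0$ gives $c\le\pi d\cot\pi\alpha$. ∎

### 4.3. Decay and regularity of the profile

We now consider arbitrary initial states. We first show that decay in time forces regularity in space, whatever the control.

**Proposition 4.4.** *Suppose that some control achieves $ct^\alpha$, where $c>0$ and $0<\alpha<1/2$.*

1. *The profile belongs to $\mathcal G^s$, with $s=(1-\alpha)/(2\alpha)$.*
2. *If $\alpha=1/3$ and $c=3(\kappa R^2/4)^{1/3}$, the profile belongs to $\mathcal O_R$.*

*Proof.* Choose $s_0\in(1,2)$ with $s_0\le2s$. Take $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$, $\int\chi=1$ and $\|\chi^{(k)}\|_\infty\le C^{k+1}(k!)^{s_0}$. Write
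$$X[\varphi]=\int_0^\infty\varphi(t)X(t)\,dt,\qquad Y=X[\chi],\qquad\hat\chi(\sigma)=\int_0^1\chi(t)e^{-\sigma t}dt .$$

*Step 1: reduction to $Y$.* By (2.2) and (2.3),
$$Y_n^2+\frac{\sigma_n}\rho Y_n^1=\hat\chi(\sigma_n)f_n+\frac{Q(\sigma_n)}\rho\,\Xi(\sigma_n)\,\iota_n,$$
where $\Xi(\sigma)=\int_0^1\chi(t)\int_0^te^{-\sigma(t-r)}p(r)\,dr\,dt$ is entire. Since $\hat\chi(0)=1$, Lemma 2.1 shows that it suffices to prove both assertions for the components of $Y$.

*Step 2: derivatives of $Y$.* If $\varphi\in C_c^\infty(-1,1)$ is odd, then $\sum\beta_n\varphi_n=-\varphi'(1)=0$. So the odd extension of $X$ solves the rescaled equations in distributions on $(0,\infty)\times(-1,1)$. Eliminating either component gives
$$\partial_t^2X-\partial_x^2\partial_tX+b\,\partial_tX+\kappa X=0 .$$
Let $\varphi(t)$ be smooth, zero near $0$, and polynomial for $t\ge1$. Since $X$ decays faster than every power of $t$, we may test this equation against $\int_0^t\varphi$. We obtain
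$$\partial_x^2X[\varphi]=-X[\mathcal T\varphi],\qquad\mathcal T\varphi=\varphi'-b\varphi+\kappa\int_0^t\varphi .$$
Hence $\partial_x^{2k}Y=(-1)^kX[\mathcal T^k\chi]$. On these functions $\mathcal T=\omega(\partial_t)$, with $\partial_t^{-1}=\int_0^t$. Expanding $\omega^k$ gives

$$|\mathcal T^k\chi(t)|\le C^{k+1}\Big((k!)^{s_0}\mathbf 1_{t\le1}+\max_{0\le j\le k}\frac{t^j}{j!}\Big).\tag{4.2}$$

Now $t^j\le C^j(j!)^{1/\alpha}e^{ct^\alpha/2}$ and $1/\alpha-1=2s$. Therefore $\|\partial_x^{2k}Y\|\le C^{k+1}(k!)^{2s}$. Together with $\|u\|_{C^1}\le C(\|u\|+\|u''\|)$, this proves (1).

*Step 3: a kernel estimate.* For $h\in\mathbb C$, put
$$\chi_h(t)=\sum_{k\ge0}\frac{(-h^2)^k}{(2k)!}\,\mathcal T^k\chi(t).$$
By (4.2), this is entire in $h$, and it is bounded for $t\le1$ and bounded $h$. For $t\ge1$, $\partial_t^j\chi(t)$ is the residue at $0$ of $\sigma^j\hat\chi(\sigma)e^{\sigma t}$, for every $j\in\mathbb Z$. Hence, for $t\ge1$ and every $r>0$,
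$$\chi_h(t)=\frac1{2\pi i}\oint_{|\sigma|=r}\cos\big(h\sqrt{\omega(\sigma)}\big)\,\hat\chi(\sigma)e^{\sigma t}\,d\sigma .$$

Let $h\ne0$ range over a bounded set. By evenness, we may assume that $h=i|h|e^{3i\psi}$ with $|\psi|\le\pi/6$. Put $L=(\kappa t|h|^2/4)^{1/3}$ and choose the radius $r=L/t$, which stays bounded. For a suitable choice of signs, $|\sqrt{\omega(\sigma)}-\sqrt{\kappa/\sigma}|\le|\sigma-b|^{1/2}$. Since $|h|\sqrt{\kappa/r}=2L$, the integrand at $\sigma=re^{2i\theta}$ is at most
$$C\exp\big(L(\cos2\theta+2|\cos(\theta-3\psi)|)\big).$$

The shift $\theta\mapsto\theta+\pi$ lets us drop the absolute value when maximizing. Modulo $2\pi$, the critical points are then the following:

- $\theta=\psi+2\pi m/3$, with values $3\cos(2\psi+4\pi m/3)$;
- $\theta=\pi-3\psi$, with value $-\cos6\psi$.

Since $|\psi|\le\pi/6$, the maximum is $3\cos2\psi$. We have proved that, locally uniformly in $h$,

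$$|\chi_h(t)|\le C\exp\Big(3\big(\kappa\|h\|_*^2\,t/4\big)^{1/3}\Big)\qquad(t\ge0).\tag{4.3}$$

*Step 4: holomorphic extension.* Under the hypothesis of (2), (4.3) shows that $\mathcal C(h)=X[\chi_h]$ is holomorphic on $\Lambda_R$, with values in $L^2(-1,1)^2$. Its Taylor series at $0$ is $\sum_kh^{2k}\partial_x^{2k}Y/(2k)!$. Thus $\partial_x^2\mathcal C=\partial_h^2\mathcal C$ in distributions in $x$, first near $h=0$ and then on all of $\Lambda_R$. So $\mathcal C$ is holomorphic with values in $H^2(-1,1)^2\subset C^1([-1,1])^2$.

For $x_0\in[-1,1]$, the function
$$h\mapsto\mathcal C(h)(x_0)+\int_0^h\partial_x\mathcal C(h')(x_0)\,dh'$$
is holomorphic on $\Lambda_R$ and has Taylor series $\sum_kY^{(k)}(x_0)h^k/k!$. Near $h=0$ it is bounded uniformly in $x_0$. Hence $Y$ is real-analytic on $[-1,1]$ and extends to each set $x_0+\Lambda_R$.

If two such sets meet, their intersection is convex and contains the midpoint of their centers. Near that point, both extensions agree with $Y$. The extensions therefore define a single holomorphic function on $D_R$. ∎

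**Theorem 4.5.** *Let $0<\alpha<1/2$ and $s=(1-\alpha)/(2\alpha)$. An excess $ct^\alpha$ can be achieved for some $c>0$ if and only if $f\in\mathcal G^s$. In that case, a step control with a dwell time achieves such an excess.*

*Proof.* Necessity is Proposition 4.4. Assume that $f\in\mathcal G^s$.

*Step 1: the required moments.* For smooth odd $u$, we have $u_n=(n\pi)^{-2}(\beta_nu(1)-(u'')_n)$ and $|u_n|\le C\|u\|_{C^1}/n$. Iterate the identity $K$ times, and use $(n\pi)^{-2}=\sigma_n/Q(\sigma_n)$. This gives
$$\Big|\frac{f_n}{g_n}-\Phi_K(\sigma_n)\Big|\le C^{K+1}(K!)^{2s}\sigma_n^K,\qquad\Phi_K(\sigma)=\rho\sum_{k<K}\frac{(-\sigma)^kf^{(2k)}(1)}{Q(\sigma)^{k+1}} .$$
On $|\sigma|\le2\sigma_{n_0}$, the function $\Phi_K$ is holomorphic and bounded by $C^{K+1}(K!)^{2s}$. Its Taylor coefficient of order $k<K$ does not depend on $K$; call it $-m_k$. By Cauchy's estimates, there is $B$ such that, for all $k\geq 0$, $K\geq 1$ and $n\ge n_0$,

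$$|m_k|\le B^{k+1}(k!)^{2s},\qquad\Big|\frac{f_n}{g_n}+\sum_{k<K}m_k\sigma_n^k\Big|\le B^{K+1}(K!)^{2s}\sigma_n^K .\tag{4.4}$$

*Step 2: a step control with these moments.* On power series, define
$$\mathcal M\Big(\sum_kh_kz^k\Big)=\sum_kk!\,m_kh_k,\qquad\mathcal L(h)=-\mathcal M(h'+\delta h).$$
Then $|\mathcal L(z^k)|\le B_1^{k+1}(k!)^{1/\alpha}$ for some $B_1$.

Use the times of Lemma 3.4. By (3.2) and Lemma 3.4(1), $|E_j(z)|\le C_d\exp(2dH_\alpha(\pi)|z|^\alpha)$. So, for $k\ge1$, the $k$-th Taylor coefficient of $E_j$ is bounded by
$$C_d\big(2e\alpha dH_\alpha(\pi)/k\big)^{k/\alpha}.$$
Fix $d$ small enough that these bounds are summable against $|\mathcal L(z^k)|$. Then $\nu_j=\mathcal L(E_j)/E'(t_j)$ defines an element of $\mathcal N_{ct^\alpha}$ for every $c<c_d$. By Lemma 3.4(2) and Fubini's theorem, $\nu=\mathcal L$ on polynomials. Lemma 3.3 gives a step control with a dwell time such that $p\in\mathcal P_{ct^\alpha}$, (2.5) holds, and $M_k(p)=m_k$ for all $k$.

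*Step 3: verification of (3.1).* For $\Omega=ct^\alpha$, the number $k_\sigma=\sigma T_\sigma$ satisfies
$$k_\sigma=\alpha\Omega(T_\sigma),\qquad\sigma k_\sigma^{2s}=(\alpha c)^{1/\alpha}.$$
For small $\sigma$, $K=K(\sigma)$ lies in $[k_\sigma,2k_\sigma]$. If $c$ is small enough, it follows that
$$B^K(K!)^{2s}\sigma^K\le\big(4^sB(\alpha c)^{1/\alpha}\big)^K\le e^{-K/\alpha}\le e^{-\Omega(T_\sigma)} .$$
Thus (4.4) implies (3.1), and Proposition 3.2 applies. ∎

### 4.4. The exact constant

We can now prove the main theorem. Let $R(f)\in[0,\infty]$ be the supremum of the $R>0$ for which $f\in\mathcal O_R$, with $R(f)=0$ if there is none.

**Theorem 4.6.** *Let $(v_0,w_0)\in L^2(0,1)^2$ have profile $f$, and put*
$$c^*=3\Big(\frac{\rho\gamma\,R(f)^2}4\Big)^{1/3}.$$

1. *If $c>c^*$, no control in $L^2_{\rm loc}([0,\infty))$ achieves $ct^{1/3}$.*
2. *If $0<c<c^*$ and $\epsilon>0$, some step control with a dwell time achieves $ct^{1/3}$ and satisfies*
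$$N_q(T)\le\Big(\frac{\sqrt3\,c}\pi+\epsilon\Big)T^{1/3}+\ell+1 .$$

*Proof.* Assertion (1) follows from Proposition 4.4(2). For (2), fix $0<R<R(f)$ and $\varepsilon\in(0,1)$. By Theorem 3.5, it suffices to find any control that achieves the excess $3(1-\varepsilon)(\kappa R^2t/4)^{1/3}$.

*Step 1: choice of directions.* We claim that there is a piecewise continuous function $\tau$ on $\partial D_R$, of modulus one, such that

$$\operatorname{Re}\tau^2\ge\frac12,\qquad\operatorname{Im}\big(\tau(\zeta)\,(\zeta-x)\big)\ge\frac R{\sqrt{\operatorname{Re}\tau(\zeta)^2}}\quad\text{for all }x\in[-1,1].\tag{4.5}$$

For $\zeta$ in the first quadrant, put $x_\zeta=\min(\operatorname{Re}\zeta,1)$ and $h=\zeta-x_\zeta$. The norm (2.6) is nondecreasing in $|\operatorname{Re}h|$, so $\|h\|_*=R$. Take $\tau=e^{i\psi}$, with $\psi$ as in (2.6). Then
$$\operatorname{Im}\big(\tau\cdot(\zeta-x)\big)=|h|\cos2\psi+(x_\zeta-x)\sin\psi\ge\frac R{\sqrt{\cos2\psi}},$$
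because either $\psi=0$ or $x_\zeta=1$. In the other quadrants, use $\tau(-\bar\zeta)=\overline{\tau(\zeta)}$ and $\tau(-\zeta)=-\tau(\zeta)$. This proves the claim.

With $\tau=\tau(\zeta)$, we have $(\zeta-x)^{-1}=-i\tau\int_0^\infty e^{i(\zeta-x)r\tau}dr$. Cauchy's formula therefore becomes

$$f(x)=-\frac1{2\pi}\oint_{\partial D_R}f(\zeta)\,\tau\int_0^\infty e^{i(\zeta-x)r\tau}\,dr\,d\zeta,\qquad x\in[-1,1].\tag{4.6}$$

*Step 2: high frequencies.* The change of variables (2.2), with $\mu(\xi)$ in place of $\mu_n$, diagonalizes $A(\xi)$ for all large complex $\xi$. It and its inverse are uniformly bounded. Since $\operatorname{Re}\tau^2\ge1/2$, the expansions of $\sigma(\xi)$ and $\mu(\xi)$ give $r_0$ such that
$$\|e^{tA(r\tau)}\|\le C\exp\big(-(1-\varepsilon)\kappa t\,r^{-2}\operatorname{Re}\tau^2\big)\qquad(r\ge r_0,\ t\ge0).$$
Define
$$Z(t,x)=-\frac1{2\pi}\oint_{\partial D_R}f(\zeta)\,\tau\int_{r_0}^\infty e^{i(\zeta-x)r\tau}\,e^{tA(r\tau)}\binom01\,dr\,d\zeta .$$
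By (4.5), we may differentiate under the integral. So $Z$ is a smooth solution of the rescaled equations on $[0,\infty)\times[-1,1]$.

Put $u=r/\sqrt{\operatorname{Re}\tau^2}\ge r$. The integrand is bounded by $C\exp(-Ru-(1-\varepsilon)\kappa t/u^2)$. The arithmetic–geometric mean inequality gives
$$Ru+(1-\varepsilon)\frac{\kappa t}{u^2}\ge\varepsilon Rr+(1-\varepsilon)\Big(\frac{Ru}2+\frac{Ru}2+\frac{\kappa t}{u^2}\Big)\ge\varepsilon Rr+3(1-\varepsilon)\Big(\frac{\kappa R^2t}4\Big)^{1/3}.$$
Hence $|Z(t,x)|\le C\exp\big(-3(1-\varepsilon)(\kappa R^2t/4)^{1/3}\big)$.

By (4.6), $Z(0,\cdot)=(0,f-f^\flat)$, where $f^\flat$ is the contribution of $0\le r\le r_0$. In particular, $\|(f^\flat)^{(k)}\|_\infty\le Cr_0^k$. Replace $Z$ and $f^\flat$ by the real parts of their odd parts in $x$. Then $e^{-\delta t}Z$ solves (1.1) with the control $e^{-\delta t}Z^1(t,1)$. This control achieves the required excess from the state $(0,f-f^\flat)$.

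*Step 3: the remainder.* The state $(v_0,\,w_0-f+f^\flat)$ has profile $f^\flat\in\mathcal G^{3/4}$. By Theorem 4.5, some control achieves an excess $c_1t^{2/5}$ from it, with $c_1>0$. Since $2/5>1/3$, the sum of the two controls achieves the required excess from $(v_0,w_0)$. ∎

**Remark 4.7.** The theorem does not decide the endpoint $c=c^*$. Neither Theorem 4.5 nor Theorem 4.6 requires a compatibility condition at the controlled end $x=1$.

## 5. Examples

### 5.1. The numerical test of [HMT]

The simulations in [HMT] use $a=-11$, $\rho=\gamma=\delta=1$, $v_0=\sin\pi x$ and $w_0=\sin2\pi x$. The matrix $A(\pi)$ has trace $12-\pi^2>0$ and determinant $1$, so $q=0$ achieves no excess. By Theorem 4.2, the decay
$$V(t)=O\Big(\exp\Big(-t-\frac{\sqrt t}{(\log t)^\theta}\Big)\Big)$$
is possible if and only if $\theta>1$. By Theorem 4.3, the decay $e^{-t-ct^{1/3}}$ requires $\limsup N_q(T)/T^{1/3}\ge\sqrt3\,c/\pi$, and this constant is optimal.

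### 5.2. The state left by one pulse

For arbitrary parameters, start from rest, apply $q=1$ on $(0,1)$, and take the resulting state as initial state. By (2.3) and Lemma 2.1, its profile lies in every $\mathcal G^s$. By Theorem 4.5, it therefore admits every excess $ct^\alpha$ with $0<\alpha<1/2$.

Any continuation of the pulse is a nonzero control from rest. So no control achieves $c\sqrt t$ with $c>0$, and the lower bound of Theorem 4.3 applies. In particular, the coefficient $\tan(\pi\alpha)/\pi$ in Theorem 3.5 is optimal for all values of the parameters.

### 5.3. Rational initial states

Let $v_0=0$ and $L>0$. Theorem 4.6 gives the following values.

| $w_0(x)$ | Poles | $R(f)$ | $c^*$ |
|---|---|---|---|
| $x/(x^2+L^2)$ | $\pm iL$ | $L$ | $3(\rho\gamma L^2/4)^{1/3}$ |
| $x/((1+L)^2-x^2)$ | $\pm(1+L)$ | $2^{-3/2}L$ | $\frac32(\rho\gamma L^2/4)^{1/3}$ |

In both cases the poles are at Euclidean distance $L$ from $[-1,1]$, but the real poles halve the optimal constant. If $w_0\ne0$ vanishes on an interval, then $c^*=0$, however smooth $w_0$ is.

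### 5.4. Comparison with backstepping

Under continuous backstepping feedback with parameter $\lambda>\delta$, the Volterra isomorphism $\Pi$ of [CDM, HMT] maps the closed loop to (1.1) with $q=0$ and $a=\lambda$. Suppose that $w_0\in C^2([0,1])$, $w_0(0)=0$ and $(\Pi w_0)(1)\ne0$. The profile of the transformed state then has coefficients of exact order $1/n$ for large $n$. By (2.3) for the transformed system,
$$e^{2\delta t}V(t)^2\asymp\sum_{n\ge n_0}n^{-2}e^{-2\sigma_nt}\asymp t^{-1/2}\qquad(t\to\infty).$$
For such states, backstepping gives exactly $t^{-1/4}e^{-\delta t}$. If their profile is analytic on $[-1,1]$, Theorem 4.6 gives $e^{-\delta t-ct^{1/3}}$ for every $0<c<c^*$, with $O(T^{1/3})$ updates up to time $T$.

## References

[BE] L. Baudouin, S. Ervedoza, *Event triggered control and exponential stability for infinite dimensional linear systems*, arXiv:2508.06144.

[BS] A. Borichev, M. Sodin, *The Hamburger moment problem and weighted polynomial approximation on discrete subsets of the real line*, J. Anal. Math. 76 (1998).

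[CDM] S. Chowdhury, R. Dutta, S. Majumdar, *Local exponential stabilization of Rogers–McCulloch and FitzHugh–Nagumo equations by the method of backstepping*, ESAIM Control Optim. Calc. Var. 30 (2024), article 41.

[DE] J. Dardé, S. Ervedoza, *On the reachable set for the one-dimensional heat equation*, SIAM J. Control Optim. 56 (2018).

[EKK] N. Espitia, I. Karafyllis, M. Krstic, *Event-triggered boundary control of constant-parameter reaction-diffusion PDEs: a small-gain approach*, Automatica 128 (2021); arXiv:1909.10472.

[Ha] H. Hamburger, *Hermitian transformations of deficiency-index (1,1), Jacobi matrices and undetermined moment problems*, Amer. J. Math. 66 (1944).

[HMT] V. Hernández-Santamaría, S. Majumdar, L. de Teresa, *Event-triggered boundary control of the linearized FitzHugh-Nagumo equation*, arXiv:2410.22266.

[Ko] P. Koosis, *The Logarithmic Integral I*, Cambridge University Press, 1988.

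[Le] B. Ya. Levin, *Distribution of Zeros of Entire Functions*, revised edition, American Mathematical Society, 1980.

[Mi] S. Micu, *On the controllability of the linearized Benjamin–Bona–Mahony equation*, SIAM J. Control Optim. 39 (2001).

[MRR] P. Martin, L. Rosier, P. Rouchon, *On the reachable states for the boundary control of the heat equation*, arXiv:1509.09072.

[RR] L. Rosier, P. Rouchon, *On the controllability of a wave equation with structural damping*, Int. J. Tomogr. Stat. 5 (2007).

[Wa] M. Wakaiki, *Robustness of polynomial stability with respect to sampling*, arXiv:2205.04130.

[WZZ] G. Wang, Y. Zhang, E. Zuazua, *Flow decomposition for heat equations with memory*, arXiv:2101.09867.
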